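# Biased Gradients in Heterogeneous Federated Least Squares: A Sharp Threshold and the Exact Query Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for federated learning with biased gradients ask for less bias when the data are more heterogeneous. The guarantee for Federated Proximal Sketching (Gattani, Zhang and Dasarathy, 2024) requires $6P_bE^2B^2<1$, where $P_b$ is the squared relative bias, $B$ is the gradient dissimilarity and $E$ is the number of local steps. We determine how far such a condition can be relaxed when each device's loss is accessible only through gradients with relative bias $\sqrt{P_b}$, and communication is noiseless and uncompressed. For $M\ge B^2/(B^2-1)$ devices, the threshold is $P_bB^2=1$. Below it, proximal local training with small steps converges on smooth losses at a dimension-free rate for every $E$. Above it, solving $d$-dimensional least squares to a small fixed accuracy takes

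$$\left(\frac{1-B^{-2}}{1-P_b}\right)^{d/2}$$

gradient queries, up to factors polynomial in $d$ and $M$. The lower bound holds for all randomized algorithms, on objectives with condition number $B^2$. The matching upper bound uses the Borsuk–Ulam theorem and limits queries but not computation.

## 1 Introduction

Federated learning trains a shared model from gradients computed on many devices. Two difficulties often occur together: the gradients carry systematic errors, and the devices hold different data. On one device, an error that is a fixed fraction of the gradient only slows training down. Across devices, the gradients may nearly cancel while their errors add up.

Gattani et al. (2024) quantify this interaction for Federated Proximal Sketching (FPS), which combines count sketches, local steps and a proximal term. Their range of admissible learning rates is nonempty only if

$$6P_bE^2B^2<1. \tag{1}$$

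We ask which part of (1) is inherent to the problem. The answer cannot come from showing that the solution is unidentifiable, because enough queries locate it for every $P_b<1$. The obstruction is the number of queries, and it is governed by

$$\Lambda:=\max\left\{1,\ \sqrt{\frac{1-B^{-2}}{1-P_b}}\right\}. \tag{2}$$

Note that $\Lambda>1$ exactly when $P_bB^2>1$. In the model of Section 3, our contributions are the following.

- **An Exponential Lower Bound.** Let $P_bB^2>1$ and $M\ge B^2/(B^2-1)$. Every algorithm needs $\Omega(\Lambda^d)$ queries to reduce the gradient norm by more than a factor $\Lambda$, even on least squares with condition number $B^2$. Two devices suffice when $B^2\ge2$.
- **A Matching Upper Bound.** A deterministic algorithm solves every $B$-dissimilar least-squares problem to accuracy $\epsilon$ with $\Lambda^d\,\mathrm{poly}(d,M)\log(2/\epsilon)$ queries, regardless of conditioning. The base $\Lambda$ is therefore exact.
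- **Local Steps.** For the FPS recursion without sketching or noise, (1) can be replaced by $P_bB^2<1$, for smooth non-convex losses and any $E$.

The first two are the main results. The third is a short perturbation argument that covers the other side of the threshold.

## 2 Related Work

**Optimization with Relative Bias.** Gradient descent tolerates any relative error below one (Polyak, 1987). Ajalloeian and Stich (2020) analyze the stochastic version of this model, on which the FPS analysis builds. Our Theorem 3 is a reduction to this classical fact.

**Bias and Statistical Heterogeneity.** Li et al. (2020) use the dissimilarity condition adopted here. Their analysis of FedProx needs the inexactness of the local solver, multiplied by $B$, to be below one. Beznosikov et al. (2023) show that distributed gradient descent with a biased compressor can diverge on quadratics. That failure concerns one method, and error feedback repairs it (Richtárik et al., 2021), since a device that compresses its gradient also knows it. Our lower bound covers every method when the device sees only the biased gradient.

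Allouah et al. (2023) show that heterogeneity lowers the tolerable fraction of Byzantine devices. There, no number of queries helps beyond the breakdown point. Kuruzov et al. (2026) prove a statistical lower bound for clients with additive bias vectors, and Novoselov et al. (2026) study minimax rates for federated optimization under interpolation. We know of no earlier exponential lower bound, or exact exponent, for relative bias under bounded dissimilarity.

**Query Complexity.** Hiding a random direction is a standard lower-bound technique (Nemirovski and Yudin, 1983). Singer and Vondrák (2015) and Risteski and Li (2016) use errors in function values to make almost all answers independent of a hidden solution. We apply that idea to local gradients. Our algorithm follows the halving strategy of exact learning (Littlestone, 1988; Hegedüs, 1995), and our use of antipodal maps is in the spirit of lower bounds for widths (Pinkus, 1985). The new step is the proof that a sufficiently informative query always exists.

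## 3 Preliminaries

### 3.1 Federated Learning with Biased Local Gradients

There are $M$ devices with losses $f_m:\mathbb R^d\to\mathbb R$. We write $\operatorname{avg}$ for $\frac1M\sum_{m=1}^M$ and let $f=\operatorname{avg}f_m$. Norms are Euclidean or operator norms.

**Assumption 1 (Smoothness).** Each $\nabla f_m$ is $L$-Lipschitz, and $f^*=\inf f$ is finite.

**Assumption 2 (Dissimilarity).** For all $w$, $\operatorname{avg}\|\nabla f_m(w)\|^2\le B^2\|\nabla f(w)\|^2$.

**Assumption 3 (Relative bias).** A query $(m,w)$ returns a vector $g_m(w)$ with
$$\|g_m(w)-\nabla f_m(w)\|^2\le P_b\|\nabla f_m(w)\|^2,\qquad P_b\in(0,1).$$

We set $\alpha=\sqrt{P_b}$. Gattani et al. state their bias bound for the aggregated gradient and apply it per device in their proofs, which is how the product $P_bB^2$ arises. Assumption 3 is the per-device form with no additive term.

We attach the bias to the data loss and treat a proximal term $\frac\mu2\|w-w_t\|^2$ as exact. One could instead measure bias relative to the gradient of the proximal loss. The two conventions agree for FPS when $\mu=0$ or $E=1$, and our results concern the first.

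### 3.2 Least Squares and Query Complexity

Let $\mathcal Q$ consist of the least-squares instances $f_m(w)=\frac12\|X_mw-y_m\|^2$ that satisfy Assumptions 1 and 2 and for which $f$ has a minimizer with $\|w^*\|^2\le W$. By Assumption 2, every local gradient vanishes at $w^*$. Hence

$$\nabla f_m(w)=A_m(w-w^*),\qquad 0\preceq A_m\preceq LI.$$

An algorithm knows $d,M,L,W,B$ and $P_b$. It chooses each query using all earlier answers from all devices, and finally outputs a point $\hat w$. It has no other access to the losses. A method with $T$ rounds of $E$ local steps makes $MET$ queries.

Let $N^*(d,\epsilon)$ be the smallest query budget with which a randomized algorithm achieves $\|\nabla f(\hat w)\|\le\epsilon L\sqrt W$ with probability at least $2/3$, for every instance in $\mathcal Q$ and all answers allowed by Assumption 3. In constructions and proofs about $\mathcal Q$, we rescale so that $L=W=1$.

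## 4 Hiding and Finding the Common Solution

**Hard instance design.** Each device has a line of minimizers, and these lines meet at a hidden point. The bias makes each device appear to have one isolated minimizer.

Take unit vectors $u_1,\dots,u_M$ in a subspace $U$ of small dimension $n$, with

$$\operatorname{avg}u_m=0,\qquad \operatorname{avg}u_mu_m^\top\preceq(B^2-1)I. \tag{3}$$

For a hidden unit vector $v\perp U$, define

$$z_m=\frac{u_m}{\sqrt{B^2-1}},\qquad \nu_m=\frac{\sqrt{B^2-1}\,v-u_m}{B},\qquad f_m(w)=\tfrac12\big\|(I-\nu_m\nu_m^\top)(w-z_m)\big\|^2. \tag{4}$$

Thus $f_m$ is half the squared distance to the line through $z_m$ and $v$. Device $m$ returns the vector allowed by Assumption 3 that is closest to the *decoy* $(1-P_b)(w-z_m)$. The decoy does not depend on $v$, and it is itself allowed unless $w$ is well aligned with $\pm v$.

**Algorithm design.** The algorithm keeps a finite set of hypotheses and removes those that conflict with the answers. For a sufficiently small $c=c(P_b,B)>0$, put

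$$\omega=\frac{c\,\epsilon}{Md},\qquad \delta=\omega^{10Md+5},\qquad \eta=\frac{c}{Md^{7/2}\Lambda^d}. \tag{5}$$

Represent an instance by the linear maps $G_m(s,y)=A_m(y-sw^*)$ on $\mathbb R\times\mathbb R^d$. These satisfy $\|G_m\|\le\sqrt2$. Let $\mathcal H\subset\mathcal Q$ be a $\delta/2$-net in the distance $\max_m\|G_m-G_m'\|$. A volume comparison gives such a net with $|\mathcal H|\le(7/\delta)^{Md(d+1)}$.

A *probe* is a pair $(m,x)$, where $x=(s,y)$ is a unit vector with $s\ne0$. Its answer is $g=s\,g_m(y/s)$, which costs one query and satisfies $\|g-G_mx\|\le\alpha\|G_mx\|$ for the true instance. A hypothesis *accepts* $g$ if its own map satisfies
$$\|g-G_mx\|\le\alpha\|G_mx\|+\delta.$$

For a finite set $V$ of hypotheses, we use two notions.

- A probe is *splitting* if every $g\in\mathbb R^d$ is rejected by at least an $\eta$ fraction of $V$.
- A hypothesis *supports* $z$ if its gradients satisfy $\max_m\|\nabla f_m(z)\|\le2\sqrt M\omega$. A point $z$ is a *candidate* if $\|z\|\le\omega^{-4}$ and at least half of $V$ supports it.

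> **Algorithm 1: Hypothesis Elimination**
>
> 1. Set $V=\mathcal H$.
> 2. While $V$ has a splitting probe, make that probe and remove the hypotheses that reject its answer.
> 3. Choose a candidate $z$ and query every device at $z$.
> 4. If $\max_m\|g_m(z)\|\le(1-\alpha)\epsilon$, return $z$. Otherwise, remove the supporters of $z$ and go to Step 2.

The difficulty is to show that Step 3 can be carried out. If no probe is splitting, nearly all hypotheses accept a common answer at each point. The Borsuk–Ulam theorem turns these common answers into one approximate minimizer per device. If these minimizers are close together, their mean is a candidate.

If they are far apart, Assumption 2 forces some device to have a nearly null direction whose correlation with a known vector is at least about $1/B$. A second use of Borsuk–Ulam shows that, for any given direction, almost no hypothesis has such a null direction with correlation noticeably above $\alpha$. Roughly $\Lambda^d$ spherical caps of the second kind cover a cap of the first kind, which gives a contradiction.

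## 5 Complexity Analysis

**Theorem 1.** *Let $B>1$, $M\ge B^2/(B^2-1)$ and $d\ge d_0:=4+1/(B^2-1)$. There is a family of instances in $\mathcal Q$, each with fixed continuous maps $g_m$ satisfying Assumption 3, such that $f$ is $L/B^2$-strongly convex, $\|\nabla f(0)\|=L\sqrt W/B^2$, and the following hold.*

*(a) If $P_bB^2>1$, then for every randomized algorithm with $N$ queries, some instance in the family has*
$$\Pr\Big[\|\nabla f(\hat w)\|<\|\nabla f(0)\|/\Lambda\Big]\le(N+1)\,\Lambda^{d_0-d}.$$

*(b) If $P_bB^2=1$, then for every deterministic algorithm with $N\le d-d_0$ queries, some instance in the family has $\|\nabla f(\hat w)\|\ge\|\nabla f(0)\|$.*

**Theorem 2.** *Let $B>1$ and $P_b,\epsilon\in(0,1)$. On every instance in $\mathcal Q$, and for all answers satisfying Assumption 3, Algorithm 1 returns a point with $\|\nabla f(\hat w)\|\le\epsilon L\sqrt W$ after at most*
$$C\,M^3d^{13/2}\,\Lambda^d\,\log(2Md/\epsilon)$$
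*queries. The constant $C$ depends only on $P_b$ and $B$.*

**Corollary 1.** *Fix $B>1$, $P_b\in(0,1)$, $M\ge B^2/(B^2-1)$ and $0<\epsilon<1/(\Lambda B^2)$. Then*
$$\lim_{d\to\infty}N^*(d,\epsilon)^{1/d}=\Lambda.$$

Next, consider the FPS recursion without sketching or noise. In round $t$, each device starts from $w_t^{m,0}=w_t$, and

$$w_t^{m,e+1}=w_t^{m,e}-\gamma\big(g_m(w_t^{m,e})+\mu(w_t^{m,e}-w_t)\big),\qquad w_{t+1}=\operatorname{avg}w_t^{m,E}. \tag{6}$$

**Theorem 3.** *Under Assumptions 1–3, suppose that $\rho:=1-B\sqrt{P_b}>0$, where $B\geq1$. For every $E\ge1$, $\mu\ge0$ and $0<\gamma\le\rho/(8EB(2L+\mu))$, recursion (6) satisfies*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(w_t)\|^2\le\frac{2(f(w_0)-f^*)}{\rho\gamma ET}.$$

**Remarks.**

- *Size of the effect.* Take $B=4$ and $E=5$. Condition (1) needs $P_b<1/2400$, while Theorem 3 allows $P_b<1/16$. At $P_b=0.1$ and $d=10^4$, Theorem 1 requires more than $10^{88}$ queries.

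- *The condition on $M$ is necessary.* Let $\chi^2=(M-1)(B^2-1)$, so that $\chi<1$ exactly when $M<B^2/(B^2-1)$. The vectors $\nabla f_m-\nabla f$ sum to zero, and Cauchy–Schwarz gives $\|\nabla f_1-\nabla f\|\le\chi\|\nabla f\|$. If $\chi<1$, then $\|\nabla f\|\le\|\nabla f_1\|/(1-\chi)$. Applying Theorem 3 to device 1 alone then solves least squares at a dimension-free rate for every $P_b<1$.

- *Sketches and noise.* The algorithms covered by Theorem 1 can simulate sketching, channel noise and proximal terms. They can also replace an answer $g$ by $\|g\|_1\operatorname{sign}(g_i)$ on a single coordinate $i$, drawn with probability $|g_i|/\|g\|_1$. The lower bound therefore persists for 1-sparse stochastic local gradients, whose sorted entries obey every power-law upper bound, if a variance of $4d\|\nabla f_m\|^2$ is allowed.

- *Per-device dissimilarity.* Assumption 2 averages over devices, as in Li et al. (2020). For $M=2$ and $B^2\ge2$, the hard instance has $\|A_m(\operatorname{avg}A_m)^{-1}\|^2=B^2+B^2/(B^2-1)$. It therefore also satisfies $\|\nabla f_m\|^2\le(B^2+2)\|\nabla f\|^2$ for each device.

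## 6 Conclusion

For at least $B^2/(B^2-1)$ devices, relative bias and heterogeneity have a sharp threshold at $P_bB^2=1$. Without sketching or noise, local steps do not lower this threshold, and no algorithm raises it. Beyond it, least squares remains solvable, but the number of queries grows like $\Lambda^d$. Our matching upper bound uses the linearity of the gradients and unrestricted computation. We do not know whether the same exponent holds for general convex losses, or whether it can be attained in running time.

## Appendix

Section A states the two external results that we use. Section B proves three lemmas and then the theorems.

## A Two Classical Results

**Borsuk–Ulam theorem** (see Matoušek, 2003). *Every odd continuous map from the unit sphere of $\mathbb R^{n+1}$ to $\mathbb R^n$ has a zero.*

**Covering theorem** (Rogers, 1963). *There is an absolute constant $C_0$ such that, for $R\ge1$, a ball of radius $R$ in $\mathbb R^d$ is covered by at most $C_0d^{5/2}R^d$ closed unit balls.*

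Rogers treats $d\ge9$. For smaller $d$, the volume bound $(3R)^d$ suffices.

## B Theoretical Proofs

The symbol $C$ denotes constants that depend only on $P_b$ and $B$, and not on the constant $c$ in (5). We choose $c$ last. In particular, we may assume that $C\sqrt M\omega\le1$ and $Cd\omega\le1$ for each such constant.

### B.1 Proof of Lemma 1

The first lemma expresses the error in terms of the answer instead of the unknown gradient.

**Lemma 1.** *Suppose that $\|g-p\|\le\alpha\|p\|+\xi$, where $\xi\ge0$. Then $(1-\alpha)\|p\|\le\|g\|+\xi$, and some $\lambda\in[0,2]$ satisfies $\|g-\lambda p\|\le\alpha\|g\|+2\xi$.*

**Proof.** The first claim is the triangle inequality. The second is immediate if $p=0$. Otherwise, choose $g'$ with $\|g'-g\|\le\xi$ and $\|g'-p\|\le\alpha\|p\|$. The angle between $g'$ and $p$ is at most $\arcsin\alpha$. The projection $\lambda p$ of $g'$ onto the line through $p$ therefore satisfies $\|g'-\lambda p\|\le\alpha\|g'\|$, and $|\lambda-1|\le\alpha$. Hence $\|g-\lambda p\|\le\xi+\alpha(\|g\|+\xi)$. ∎

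### B.2 Proof of Lemma 2

The next lemma is the only use of dissimilarity in the upper bound, beyond the existence of a common minimizer.

**Lemma 2.** *Take an instance in $\mathcal Q$ with $B>1$, and points $z_m$ with $\|\nabla f_m(z_m)\|\le\xi$, where $\xi>0$. Put $\bar z=\operatorname{avg}z_m$, $e_m=\bar z-z_m$ and $D^2=\operatorname{avg}\|e_m\|^2$. If $D>0$, there is a point $w$ such that the vectors $v_m=w-z_m$ satisfy*
$$\operatorname{avg}\langle e_m,v_m\rangle=D^2,\qquad \operatorname{avg}\|v_m\|^2\le(B+C\omega)^2D^2,\qquad \|A_mv_m\|\le C\sqrt M\,\xi/\omega.$$

**Proof.** Set $\theta=\xi/(\omega D)$, and let $w$ minimize $f(w)+\frac\theta2\|w-\bar z\|^2$. Put $p_m=\nabla f_m(w)/\theta$, $\bar p=\operatorname{avg}p_m$ and $r=\|\bar p\|$.

Optimality gives $\bar p=\bar z-w$, so $v_m=e_m-\bar p$. Since $\operatorname{avg}e_m=0$, the first claim follows, and $\operatorname{avg}\|v_m\|^2=D^2+r^2$.

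Convexity gives $\langle\nabla f_m(w)-\nabla f_m(z_m),v_m\rangle\ge0$, so $\langle p_m,v_m\rangle\ge-\omega D\|v_m\|$. Assumption 2 gives $\operatorname{avg}\|p_m-\bar p\|^2\le(B^2-1)r^2$. Therefore
$$-\omega D(D+r)\le\operatorname{avg}\langle p_m,v_m\rangle=\operatorname{avg}\langle p_m-\bar p,e_m\rangle-r^2\le\sqrt{B^2-1}\,rD-r^2.$$

If $r>\sqrt{B^2-1}\,D$, dividing by $rD$ yields
$$r/D\le\sqrt{B^2-1}+\omega\big(1+1/\sqrt{B^2-1}\big).$$
This bound is trivial in the other case, and it implies the second claim. Finally,
$$\|A_mv_m\|\le\|\nabla f_m(w)\|+\xi\le\sqrt MB\theta r+\xi\le C\sqrt M\xi/\omega.\qquad∎$$

### B.3 Proof of Lemma 3

**Lemma 3.** *Let $B>1$. Every nonempty finite set $V\subset\mathcal Q$ has a splitting probe or a candidate.*

**Proof.** Suppose that there is no splitting probe. Put $\eta'=(d+1)\eta$. All fractions below refer to $V$.

**Step 1: continuous common answers.** Choose a finite symmetric set $S$ of unit vectors in $\mathbb R^{d+1}$, all with nonzero first coordinate, whose open $\delta/3$-balls cover the unit sphere. For each $m$ and $a\in S$, some answer $g_{m,a}$ to the probe $(m,a)$ is rejected by less than an $\eta$ fraction. Since the maps $G_m$ are linear, we may take $g_{m,-a}=-g_{m,a}$.

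For a unit vector $x$, let $\bar g_m(x)$ be the average of the $g_{m,a}$ with weights proportional to $(\delta/3-\|x-a\|)_+$. The map $\bar g_m$ is odd and continuous.

By Carathéodory's theorem, $\bar g_m(x)$ is a convex combination of at most $d+1$ vectors $g_{m,a}$ with $\|a-x\|<\delta/3$. For these $a$, every hypothesis has $\|G_m(a-x)\|\le\delta/2$. A hypothesis that accepts all of these vectors therefore satisfies

$$\|\bar g_m(x)-G_mx\|\le\alpha\|G_mx\|+2\delta. \tag{7}$$

Thus, for each fixed $(m,x)$, inequality (7) fails for at most an $\eta'$ fraction.

**Step 2: common local solutions.** Set $\theta=8\delta/(1-\alpha)$ and fix $m$. By Borsuk–Ulam, some unit vector $(s,y)$ has $\bar g_m(s,y)+\theta y=0$.

Take a hypothesis that satisfies (7) at this point. Write $v=y-sw^*$ and $p=A_mv$, so that $\langle p,v\rangle\ge0$ and $\|v\|\le1+|s|$. Lemma 1 gives
$$1-2|s|\le\langle y,v\rangle\le\Big(\alpha+\frac{4\delta}{\theta}\Big)\|v\|\le\frac{1+\alpha}{2}+|s|.$$
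Hence $|s|\ge(1-\alpha)/6$. Lemma 1 also gives $\|p\|\le C\delta$. The point $z_m^0=y/s$ does not depend on the hypothesis, and all but an $\eta'$ fraction satisfy

$$\|z_m^0\|\le C,\qquad \|\nabla f_m(z_m^0)\|\le C\delta. \tag{8}$$

**Step 3: common flat directions.** Put $\tau_j=\delta\omega^{-10j}$. Let $j$ be the largest integer for which there are subspaces $F_1,\dots,F_M\subset\mathbb R^d$, of total dimension $j$, such that all but a $j\eta'$ fraction satisfy

$$\|A_my\|\le\tau_j\|y\|\qquad\text{for all }m\text{ and all }y\in F_m. \tag{9}$$

The value $j=0$ qualifies, and $j\le Md$. Fix such subspaces and write $\tau=\tau_j$, so that $\delta\le\tau\le\omega^5$. Let $\Pi_m$ be the orthogonal projection onto $F_m^\perp$.

Call a hypothesis *regular* if it satisfies (9), and (8) for every $m$. The other hypotheses form a fraction of at most $(Md+M)\eta'\le1/2$.

Fix a unit vector $y\perp F_m$, and put $g=\Pi_m\bar g_m(0,y)$. Since $A_m$ is symmetric, (9) gives $\|(I-\Pi_m)A_m\|\le\tau$. A hypothesis that satisfies (9), and (7) at $(0,y)$, therefore has

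$$\|g-A_my\|\le\alpha\|A_my\|+3\tau. \tag{10}$$

We claim that

$$\|g\|>\tfrac12(1-\alpha)\,\omega^{-10}\tau. \tag{11}$$

Otherwise, Lemma 1 gives $\|A_my\|\le(\omega^{-10}-1)\tau$ for all these hypotheses. After adding $y$ to $F_m$, condition (9) would hold with $\tau_{j+1}$ for all but a $(j+1)\eta'$ fraction. This contradicts the choice of $j$.

**Step 4: excluding a cap.** Fix $m$ and a unit vector $u\in\mathbb R^d$. We show that, after discarding at most an $\eta'$ fraction of $V$, every regular hypothesis has the following property:

$$|\langle u,v\rangle|\le\alpha+\omega\qquad\text{for all unit }v\perp F_m\text{ with }\|A_mv\|\le\omega^{-8}\tau. \tag{12}$$

This is trivial if $\Pi_mu=0$. Otherwise, consider the component of $\Pi_m\bar g_m(0,y)$ orthogonal to $\Pi_mu$, as $y$ ranges over the unit sphere of $F_m^\perp$. This is an odd continuous map into a space of dimension $\dim F_m^\perp-1$. By Borsuk–Ulam, some $y$ makes $g=\Pi_m\bar g_m(0,y)$ parallel to $\Pi_mu$.

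Discard the hypotheses that violate (7) at $(0,y)$. For the remaining regular ones, (10), (11), Lemma 1 and the symmetry of $A_m$ give
$$|\langle u,v\rangle|\le\frac{|\langle g,v\rangle|}{\|g\|}\le\alpha+\frac{6\tau+2|\langle y,A_mv\rangle|}{\|g\|}\le\alpha+C\omega^2.$$
This proves (12).

**Step 5: bringing the local solutions together.** Choose $z_m\in z_m^0+F_m$ to minimize
$$\operatorname{avg}\|z_m-\bar z\|^2+\omega^6\operatorname{avg}\|z_m\|^2,\qquad \bar z=\operatorname{avg}z_m.$$
Define $e_m$ and $D$ as in Lemma 2. Comparison with the points $z_m^0$ gives $D\le C$ and $\|z_m\|\le C\sqrt M\omega^{-3}\le\omega^{-4}$.

First-order optimality gives $(I-\Pi_m)(\omega^6z_m-e_m)=0$, so

$$\|e_m-\Pi_me_m\|\le\omega^2. \tag{13}$$

By (8) and (9), every regular hypothesis satisfies

$$\|\nabla f_m(z_m)\|\le C\delta+\tau\|z_m-z_m^0\|\le\omega^{-4}\tau. \tag{14}$$

If $D\le\omega$, every regular hypothesis has $\|\nabla f_m(\bar z)\|\le\sqrt M\omega+\omega^{-4}\tau\le2\sqrt M\omega$ for all $m$. In that case $\bar z$ is a candidate.

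**Step 6: the case $D>\omega$ is impossible.** Take any regular hypothesis and apply Lemma 2 with $\xi=\omega^{-4}\tau$. By (13) and Cauchy–Schwarz,
$$\operatorname{avg}\langle e_m,\Pi_mv_m\rangle\ge D^2-C\omega^2D\ge(1-C\omega)D^2,$$
$$\operatorname{avg}\|e_m\|\,\|\Pi_mv_m\|\le(B+C\omega)D^2.$$

Indices with $\|\Pi_mv_m\|\le\omega D$ contribute at most $\omega D^2$ to the first average. Hence some $m$ has $e_m\ne0$ and $\|\Pi_mv_m\|>\omega D>\omega^2$, and the unit vectors $v=\Pi_mv_m/\|\Pi_mv_m\|$ and $\hat e_m=e_m/\|e_m\|$ satisfy

$$\langle\hat e_m,v\rangle\ge\kappa:=1/B-C\omega>0. \tag{15}$$

Here $\kappa$ does not depend on the hypothesis. Moreover,
$$\|A_m\Pi_mv_m\|\le\|A_mv_m\|+\tau\|v_m\|\le C\sqrt M\omega^{-5}\tau\le\omega^{-6}\tau,$$
so $\|A_mv\|\le\omega^{-8}\tau$. Thus $v$ is a vector of the kind considered in (12).

By (15), $v$ lies in the ball with center $\kappa\hat e_m$ and radius $\sqrt{1-\kappa^2}$. For each $m$ with $e_m\neq0$, cover this ball by balls of radius $r_0=\sqrt{1-(\alpha+2\omega)^2}$. The ratio of the two radii is at most $(1+C\omega)\Lambda$. By the covering theorem, $Cd^{5/2}\Lambda^d$ balls suffice for each $m$, and they can be chosen independently of the hypothesis.

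Apply Step 4 to $u=q/\|q\|$ for every nonzero center $q$ in these coverings. The total discarded fraction is at most
$$M\cdot Cd^{5/2}\Lambda^d\cdot\eta'\le Cc<1/2,$$
so some regular hypothesis remains. Its unit vector $v$ is within distance $r_0<1$ of a center $q$. Then $q\ne0$ and
$$\langle q/\|q\|,v\rangle\ge\sqrt{1-r_0^2}=\alpha+2\omega.$$
This contradicts (12). ∎

### B.4 Proof of Theorem 1

**The vectors $u_m$.** Let $q=\lceil1/(2(B^2-1))\rceil$. If $M>2q$, take $n=2q$ and
$$u_m=q^{-1/2}\big(\cos(2\pi jm/M),\ \sin(2\pi jm/M)\big)_{j=1}^{q}.$$
Otherwise, take $n=M-1$ and let the $u_m$ be the unit vertices of a regular simplex.

In both cases the mean is zero, the second moment is $I_U/n$, and $1/(B^2-1)\le n\le d_0-2$. Hence (3) holds.

**The instance belongs to $\mathcal Q$.** In (4), $A_m=I-\nu_m\nu_m^\top$ is a projection, and $v-z_m$ is parallel to $\nu_m$. So $w^*=v$ minimizes every $f_m$. By (3),
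$$A:=\operatorname{avg}A_m=I-(1-B^{-2})vv^\top-B^{-2}\operatorname{avg}u_mu_m^\top\succeq B^{-2}I.$$
It follows that $\operatorname{avg}A_m^2=A\preceq B^2A^2$, which is Assumption 2. Also, $\nabla f(0)=-B^{-2}v$. The answer $g_m(w)$ is the projection of a continuous map onto a continuously varying ball, so it is continuous.

**When the decoy is allowed.** Let $w_\perp$ be the component of $w$ orthogonal to $U$, and put $t=\sqrt{1-\Lambda^{-2}}$. Call $w$ *quiet* if $|\langle w,v\rangle|\le t\|w_\perp\|$.

Suppose that $w$ is quiet. Write $y=w-z_m$, $a=\langle y,\nu_m\rangle$ and $p=y-a\nu_m=\nabla f_m(w)$. Since $y_\perp=w_\perp$, Cauchy–Schwarz gives
$$a^2\le\big(B^{-2}+(1-B^{-2})t^2\big)\|y\|^2=P_b\|y\|^2.$$
As $\|y\|^2=a^2+\|p\|^2$, we obtain

$$(1-P_b)a^2\le P_b\|p\|^2,\qquad \|p\|^2\ge(1-P_b)\|y\|^2. \tag{16}$$

Consequently,
$$\|(1-P_b)y-p\|^2=P_b^2\|p\|^2+(1-P_b)^2a^2\le P_b\|p\|^2.$$
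At a quiet point, every device therefore returns its decoy.

**Quiet points have large gradients.** By Assumption 2, (16) and $\operatorname{avg}z_m=0$, a quiet point satisfies

$$\|\nabla f(w)\|^2\ge\frac{1-P_b}{B^2}\operatorname{avg}\|w-z_m\|^2\ge\frac{1-P_b}{B^2(B^2-1)}=\frac{\|\nabla f(0)\|^2}{\Lambda^2}. \tag{17}$$

**Hiding $v$.** Fix the algorithm's randomness and answer every query with the decoy. This produces at most $N+1$ points, including the output, and none of them depends on $v$. If all are quiet, then by induction the real run is identical to this one, and its output satisfies (17).

For (a), draw $v$ uniformly from the unit sphere of $U^\perp$. The claim is trivial if $d-n=2$. Otherwise, the squared length of the projection of $v$ onto a fixed plane has the $\mathrm{Beta}(1,(d-n-2)/2)$ distribution. A fixed point thus fails to be quiet with probability at most
$$(1-t^2)^{(d-n-2)/2}\le\Lambda^{d_0-d}.$$
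Take a union bound and average over the algorithm's randomness. Some fixed $v$ then satisfies the stated bound.

For (b), we have $t=0$ and $N+1<d-n$. Choose $v\perp U$ orthogonal to all the points of the decoy run. They are then quiet, and (17) applies with $\Lambda=1$. ∎

### B.5 Proof of Theorem 2 and Corollary 1

Let $h\in\mathcal H$ be within distance $\delta/2$ of the true instance. We first show that $h$ is never removed. It accepts every probe answer because $(1+\alpha)\delta/2\le\delta$.

If Step 4 of the algorithm does not return $z$, some true gradient has $\|\nabla f_m(z)\|>(1-\alpha)\epsilon/2$. The corresponding gradient of $h$ differs from it by at most $\frac\delta2(1+\|z\|)\le\omega$. Since $3\sqrt M\omega\le(1-\alpha)\epsilon/2$, the hypothesis $h$ does not support $z$.

Thus $V$ is always nonempty, and Lemma 3 shows that Step 3 is always possible. When the algorithm returns $z$, Assumption 3 gives $\|\nabla f_m(z)\|\le\epsilon$ for all $m$, and hence $\|\nabla f(z)\|\le\epsilon$.

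Each probe multiplies $|V|$ by at most $1-\eta$, and each unsuccessful candidate multiplies it by at most $1/2$. The number of queries is therefore at most
$$\eta^{-1}\log|\mathcal H|+M(1+\log_2|\mathcal H|).$$
By (5), $\log|\mathcal H|\le CM^2d^3\log(2Md/\epsilon)$. This proves Theorem 2.

For the corollary, Theorem 2 bounds the upper limit by $\Lambda$. If $\Lambda>1$, Theorem 1(a) gives $N^*\ge\frac23\Lambda^{d-d_0}-1$. If $\Lambda=1$, it suffices to note that $N^*\ge1$. Indeed, for a unit vector $u$, no single output solves both instances with $A_m=I$ and $w^*=\pm u$. ∎

### B.6 Proof of Theorem 3

Fix a round. Put $\ell=2L+\mu$ and $a_m=\|\nabla f_m(w_t)\|$, and let $u^{m,e}$ be the vector multiplied by $\gamma$ in (6). Assumptions 1 and 3 give
$$\|u^{m,e}-\nabla f_m(w_t)\|\le\alpha a_m+\ell\,\|w_t^{m,e}-w_t\|.$$
Since $\gamma E\ell\le1/8$, induction on $e$ gives $\|u^{m,e}\|\le3a_m$ and $\|w_t^{m,e}-w_t\|\le3\gamma ea_m$.

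Assumption 2 implies $\operatorname{avg}a_m\le B\|\nabla f(w_t)\|$. Hence $w_{t+1}=w_t-\gamma E(\nabla f(w_t)+r_t)$, where
$$\|r_t\|\le(\alpha+3\gamma E\ell)B\,\|\nabla f(w_t)\|\le(1-5\rho/8)\|\nabla f(w_t)\|.$$
By smoothness and $2L\gamma E\le\rho/8$,
$$f(w_{t+1})\le f(w_t)-\gamma E\Big(\frac{5\rho}{8}-2L\gamma E\Big)\|\nabla f(w_t)\|^2\le f(w_t)-\frac{\rho\gamma E}{2}\|\nabla f(w_t)\|^2.$$
Summing over $t$ completes the proof. ∎
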